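\documentclass[journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{A Short Proof of Privacy for Secret Sharing\\ in the Analog Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the protocol of Soleymani, Mahdavifar, and Avestimehr, in which a real-valued secret is hidden from colluding servers by truncated Gaussian noise. Their main privacy theorem states that truncation raises the distinguishing security (DS) metric from $\eta_s$ to at most $\eta_s/w$ plus a Gaussian tail term, where $w$ is the probability of the retained region. We prove the stronger bound $\eta_s/w$ in a few lines, for every convex truncation region. The proof expresses the total variation distance through the lengths of chords of level sets, and observes that truncation can only shorten a chord. We also compute $\eta_s$ exactly, without the Hellinger distance or channel capacity. This recovers their single-server bound, and their collusion bound for $t$ out of $t+1$ servers. With more servers that collusion bound can fail, and the exact formula replaces it.
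\end{abstract}

\section{Introduction}

Large learning tasks are routinely handed to servers that the owner of the data does not trust. The owner would like the servers to do the computation while learning almost nothing about its input, even if some of them pool what they receive. Over a finite field this is achieved by Shamir's scheme \cite{shamir}. For example, a server holding $s+n$, with $n$ uniform, sees the same distribution for every secret $s$, because the uniform distribution is invariant under shifts.

No probability distribution on $\R$ or $\C$ has this invariance, so privacy in the \emph{analog domain} depends on how much a shift changes the law of the noise. Soleymani, Mahdavifar, and Avestimehr \cite{SMA} introduced an analog version of Shamir's scheme with Gaussian noise, which they truncate in order to control rounding errors. Let $\eta_s$ and $\eta_s'$ be the DS metric against $t$ colluding servers before and after truncation. Their privacy analysis culminates in the bound \cite[Theorem~5]{SMA}
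\begin{equation}\label{eq:target}
\eta_s'\le \frac{\eta_s}{w}+\frac1w\Bigl(2\exp\Bigl(-\frac12\Bigl(\alpha-\frac{2r\sqrt t}{\sigma_n}\Bigr)^2\Bigr)\Bigr)^t .
\end{equation}
Here $r$ bounds the secret, $\sigma_n^2$ is the total noise variance, each noise term is truncated at $\alpha$ standard deviations, and $w$ is the Gaussian probability of the retained region.

\subsection{Our contributions}

We prove that $\eta_s'\le\eta_s/w$ for all values of the parameters (Theorem~\ref{thm:main}), which implies \eqref{eq:target}. The argument in \cite{SMA} first reduces to the secrets $\pm r$. It then splits an integral according to whether two shifted supports overlap, and treats the boundary part with a symmetry argument, an auxiliary truncated distribution, and a tail estimate. None of these steps is needed here. After a linear change of variables, we use only Tonelli's theorem and the fact that shifting an interval of length $L$ by $\delta$ uncovers a length $\min\{L,\delta\}$ of it. Avoiding the tail estimate also closes a gap, since that estimate does not hold as stated (Remark~5).

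To make the guarantee explicit without relying on any lemma of \cite{SMA}, we also evaluate $\eta_s$. One standard Gaussian formula replaces the Hellinger estimate, the capacity of a channel with correlated noise, and the passage from mutual information to the DS metric.

\subsection{Related work}

The closest work is \cite{SMA}, and we know of no other proof of \eqref{eq:target}. Our numbering and corrections refer to the preprint of July 2020; we have not compared it with the later article \cite{SMAj}. The same authors extended the protocol to Lagrange coded computing in \cite{ALCC}.

Subsequent work has sharpened the analysis of untruncated noise. Makkonen and Hollanti \cite{MH} bound the mutual information by inverting the coalition's noise matrix. Our Lemma~\ref{lem:view} is this step, written with the vanishing polynomial familiar from Shamir's scheme. Sharma, Borah, and Harshan \cite{SBH} analyze analog coded computing through the exact privacy curve of Gaussian noise (see also \cite{BW}), of which the classical formula \eqref{eq:gauss} is a special case. They leave the noise unbounded, so their accuracy guarantee is probabilistic.

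The ingredients of our truncation argument are also classical. Decomposing a unimodal density into convex level sets is the device behind Anderson's inequality \cite{anderson} and Wilson's layered multishift coupling \cite{wilson}. The relation between the chords of a convex body and its overlap with a translate is in Matheron's book \cite[Section~4.3]{matheron}. Lemma~\ref{lem:chord} combines these two ideas. For symmetric monotone noise on the real line, the distance to a shift is the mass of a central interval, as used by Geng \emph{et al.} \cite{geng}. What we add is the use of chords to compare truncated with untruncated noise in any dimension.

Section~\ref{sec:model} recalls the protocol, and Section~\ref{sec:accuracy} explains why its noise is truncated. Section~\ref{sec:privacy} contains the privacy proofs, and Section~\ref{sec:conclusion} concludes. The proof of \eqref{eq:target} consists of Lemmas~\ref{lem:view} and~\ref{lem:chord} and Theorem~\ref{thm:main} alone.

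\section{Problem Formulation and the Protocol}\label{sec:model}

We follow the setting of \cite{SMA}. A master node holds a secret $s\in[-r,r]$ and wants $f(s)$, where $f$ is a polynomial of degree $D\ge1$. There are $N=Dt+1$ honest-but-curious servers, indexed by $[N]=\{1,\dots,N\}$, of which at most $t\ge 1$ collude. Put
\[
\omega_i=\exp(2\pi\sqrt{-1}\,i/N),\qquad \tau=\sigma_n/\sqrt t .
\]
The master draws $\bn=(n_1,\dots,n_t)$ independently of the secret and sends server $i$ the share
\begin{equation}\label{eq:share}
y_i=p(\omega_i),\qquad p(x)=s+\sum_{j=1}^t n_jx^j .
\end{equation}
The server returns $z_i=f(y_i)$. Since $f(p(x))$ has degree less than $N$, the average of the $z_i$ is its constant term $f(s)$.

In the \emph{untruncated} protocol the $n_j$ are independent circularly symmetric complex Gaussians of variance $\tau^2$. Thus $\bn$ has density
\[
\varphi(\bx)=(\pi\tau^2)^{-t}\exp(-\norm{\bx}^2/\tau^2)
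\]
on $\C^t=\R^{2t}$. In the protocol \emph{truncated to} a Borel set $K$, it has density $\varphi\mathbf 1_K/w$, where $w=\int_K\varphi>0$. The choice made in \cite{SMA} is
\begin{equation}\label{eq:K}
K=\{\bx:|x_j|\le m\text{ for all }j\},\qquad m=\alpha\tau,\quad\alpha>0.
\end{equation}

\section{Accuracy Analysis}\label{sec:accuracy}

Truncation makes a deterministic error bound possible. We record one here, although the privacy proofs do not use it. As in \cite{SMA}, rounding to $v$ precision bits is modeled by replacing $\bz=(z_1,\dots,z_N)$ with a vector $\hat\bz$ such that $\norm{\hat\bz-\bz}\le\epsilon\norm{\bz}$, where $\epsilon=2^{-(v+1)}$.

\begin{proposition}
With the truncation \eqref{eq:K} and $r\le m$, the error in $f(s)$ is at most $\epsilon\max_{|y|\le(t+1)m}|f(y)|$. For $f(x)=a_1x$ it is at most $\epsilon|a_1|\sqrt{t+1}\,m$.
\end{proposition}

\begin{IEEEproof}
By the Cauchy--Schwarz inequality, the average changes by at most $\epsilon\norm{\bz}/\sqrt N$. The first bound follows from $|y_i|\le(t+1)m$. The second follows from Parseval's identity $N^{-1}\sum_i|y_i|^2=s^2+\sum_j|n_j|^2$.
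\end{IEEEproof}

\noindent\textbf{Remark 1.} The second bound is that of \cite[Theorem~1]{SMA} for linear $f$. For general $f$, a bound cannot depend on the leading coefficient alone, as it does there. Indeed, $f(x)=x+a_0$ and $\hat\bz=(1+\epsilon)\bz$ give the error $\epsilon|s+a_0|$.

\section{Privacy Analysis}\label{sec:privacy}

For $A\subset[N]$, let $P_{A,s}$ be the law of $(y_i)_{i\in A}$ in the untruncated protocol with secret $s$. The DS metric is
\[
\eta_s=\max_{|A|=t}\ \sup_{s_1,s_2\in[-r,r]}\TV(P_{A,s_1},P_{A,s_2}),
\]
where $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. For laws with densities $g_1,g_2$, this distance equals $\int(g_1-g_2)_+$, with $a_+=\max\{a,0\}$. Define $P'_{A,s}$ and $\eta_s'$ in the same way for truncated noise. Smaller coalitions are covered as well, since discarding shares cannot increase $\TV$.

\subsection{Privacy against a single party}

Consider two translates of $\varphi$ whose centers are at distance $2a>0$. The first exceeds the second exactly on the half-space of points nearer to its center. Every real coordinate of $\bn$ is distributed as $G\sim\mathcal N(0,\tau^2/2)$, so by rotation invariance their total variation distance is
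\begin{equation}\label{eq:gauss}
\Pr[G<a]-\Pr[G<-a]=\erf(a/\tau),
\end{equation}
where $\erf(\rho)=\pi^{-1/2}\int_{-\rho}^{\rho}e^{-x^2}dx$. To compare this with the bounds in \cite{SMA}, note that for $\rho\ge0$,
\begin{equation}\label{eq:erf}
\begin{split}
\erf(\rho)^2\le1-e^{-2\rho^2}&\le2(1-e^{-\rho^2})\\
&\le2\log_2(1+\rho^2).
\end{split}
\end{equation}
The first step enlarges the square $[-\rho,\rho]^2$ to its circumscribed disk. The second factors a difference of squares, and the third follows by integrating $e^{-u}\le1/(1+u)$ over $[0,\rho^2]$. We thus obtain \cite[Theorem~2]{SMA} in an exact form.

\begin{theorem}
For $t=1$,
\[
\eta_s=\erf\Bigl(\frac r{\sigma_n}\Bigr)\le\sqrt{2\bigl(1-e^{-r^2/\sigma_n^2}\bigr)}\le\sqrt2\,\frac r{\sigma_n}.
\]
\end{theorem}

\begin{IEEEproof}
The share $s+\omega_in_1$ has density $\varphi(\cdot-s)$, and $\tau=\sigma_n$. Apply \eqref{eq:gauss}, where the largest value of $a$ is $r$, and then \eqref{eq:erf} and $1-e^{-u}\le u$.
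\end{IEEEproof}

\subsection{Privacy against colluding parties}

A coalition also sees just one shifted copy of the noise. For $|A|=t$, define the nonzero vector $\bc_A=(c_1,\dots,c_t)$ by
\begin{equation}\label{eq:c}
\prod_{i\in A}(1-x/\omega_i)=1+\sum_{j=1}^tc_jx^j .
\end{equation}

\begin{lemma}\label{lem:view}
The shares held by $A$ are the image of $\bn-s\bc_A$ under an invertible linear map that does not depend on $s$.
\end{lemma}

\begin{IEEEproof}
Subtracting $s$ times \eqref{eq:c} from $p(x)$ does not change its value at $\omega_i$ for $i\in A$. Hence $y_i=\sum_{j=1}^t(n_j-sc_j)\omega_i^j$. The matrix $(\omega_i^j)_{i\in A,\,j\in[t]}$ is invertible because the $\omega_i$ are distinct and nonzero.
\end{IEEEproof}

Invertible linear maps preserve $\TV$. Whatever the law of the noise, we may therefore take the coalition's observation to be $\bn-s\bc_A$.

\begin{theorem}\label{thm:coll}
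Let $\rho=(r/\tau)\max_{|A|=t}\norm{\bc_A}$. Then
\[
\eta_s=\erf(\rho)\le\sqrt{2\log_2(1+\rho^2)} .
\]
If $N=t+1$, then $\rho=tr/\sigma_n$. For every $N$, we have $\rho^2\le t\bigl(\binom{2t}{t}-1\bigr)r^2/\sigma_n^2$.
\end{theorem}

\begin{IEEEproof}
The centers for two secrets are $|s_1-s_2|\norm{\bc_A}$ apart, so \eqref{eq:gauss} and \eqref{eq:erf} give the first claim. If $N=t+1$, then $A$ omits a single root $\omega$, and \eqref{eq:c} equals $(1-x^N)/(1-x/\omega)=\sum_{j=0}^t(x/\omega)^j$. Thus $\norm{\bc_A}^2=t$. In general $|c_j|\le\binom tj$, and $\sum_{j=0}^t\binom tj^2=\binom{2t}t$.
\end{IEEEproof}

\noindent\textbf{Remark 2.} In \cite[Section~IV-B]{SMA} the bound is stated with $tr/\sigma_n$ in place of $\rho$ for every $N$, but the covariance matrix used there is the one for $N=t+1$. That statement can fail for larger $N$. For $t=3$, $N=7$ and $A=\{6,7,1\}$, we have $\bc_A=(-b,b,-1)$ with $b=1+2\cos(2\pi/7)>2$. Hence $\rho>\sqrt{27}\,r/\sigma_n$, and $\eta_s>5.8\,r/\sigma_n$ for small $r/\sigma_n$. The bound stated there is less than $5.1\,r/\sigma_n$.

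\smallskip
\noindent\textbf{Remark 3.} Lemma~\ref{lem:view} also bounds the mutual information between a random secret $S$ and the shares of $A$. The real coordinate of the observation along $\bc_A$ is $G-S\norm{\bc_A}$, and the orthogonal coordinates are independent of $(S,G)$. A real Gaussian channel with signal-to-noise ratio $\gamma$ has capacity $\frac12\log_2(1+\gamma)$ \cite{CT}. The leakage is therefore at most $\frac12\log_2(1+2\rho^2)\le\log_2(1+\rho^2)$ bits.

\subsection{Privacy results with truncated noise}

The distance between a density and its shift can be read off from the chords of its level sets.

\begin{lemma}\label{lem:chord}
Let $g:\R^k\to[0,\infty)$ be a Borel function whose level sets $C_u=\{g>u\}$, $u>0$, are bounded and convex. Let $\bd\ne0$. For $\bz\in\bd^\perp$, let $L_g(\bz,u)$ be the length of $C_u\cap(\bz+\R\bd)$. Then
\begin{multline}\label{eq:chord}
\int_{\R^k}\bigl(g(\bx)-g(\bx-\bd)\bigr)_+\,d\bx\\
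=\int_0^\infty\!\!\int_{\bd^\perp}\min\{L_g(\bz,u),\norm{\bd}\}\,d\bz\,du .
\end{multline}
\end{lemma}

\begin{IEEEproof}
The integrand on the left is the measure of the set of $u>0$ with $g(\bx-\bd)\le u<g(\bx)$, that is, with $\bx\in C_u\setminus(C_u+\bd)$. By Tonelli's theorem, the left side equals $\int_0^\infty\operatorname{vol}(C_u\setminus(C_u+\bd))\,du$. The line $\bz+\R\bd$ meets $C_u$ in a bounded, possibly empty, interval $I$. It therefore meets $C_u\setminus(C_u+\bd)$ in $I\setminus(I+\bd)$, which has length $\min\{L_g(\bz,u),\norm{\bd}\}$. Integrate over $\bz$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
If the noise is truncated to a convex Borel set $K$ of Gaussian probability $w>0$, then
\[
\eta_s'\le\frac{\eta_s}{w}.
\]
For the set \eqref{eq:K} we have $w=(1-e^{-\alpha^2})^t$, and \eqref{eq:target} holds even without its second term.
\end{theorem}

\begin{IEEEproof}
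Fix $A$ and $s_1\ne s_2$, and put $\bd=(s_1-s_2)\bc_A$. By Lemma~\ref{lem:view} and a translation, the left side of \eqref{eq:chord} is $\TV(P_{A,s_1},P_{A,s_2})$ for $g=\varphi$, and it is $w\,\TV(P'_{A,s_1},P'_{A,s_2})$ for $g=\varphi\mathbf 1_K$.

The level sets of $\varphi$ are balls or empty, and those of $\varphi\mathbf 1_K$ are their intersections with $K$. So Lemma~\ref{lem:chord} applies to both functions, and $L_{\varphi\mathbf 1_K}\le L_\varphi$. Therefore
\[
w\,\TV(P'_{A,s_1},P'_{A,s_2})\le\TV(P_{A,s_1},P_{A,s_2}).
\]
Take the supremum over $A$, $s_1$ and $s_2$. Finally, the set \eqref{eq:K} is convex, and integration in polar coordinates gives $\Pr[|n_j|\le\alpha\tau]=1-e^{-\alpha^2}$ for each of the $t$ independent Gaussian coordinates.
\end{IEEEproof}

The exact value of $w$ implies the estimate $w\ge(1-2e^{-\alpha^2/2})^t$ that accompanies \eqref{eq:target} in \cite{SMA}, throughout its meaningful range $2e^{-\alpha^2/2}\le1$. Theorems~\ref{thm:coll} and~\ref{thm:main} together give the explicit guarantee
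\[
\eta_s'\le\frac{\erf(\rho)}{(1-e^{-\alpha^2})^t}.
\]
Unlike the right side of \eqref{eq:target}, this tends to zero with $r/\sigma_n$ for every fixed $\alpha$.

\smallskip
\noindent\textbf{Remark 4.} The factor $1/w$ cannot be improved over all convex $K$. Take a coalition maximizing $\norm{\bc_A}$, put $\bd=2r\bc_A$, and let $K$ be a slab centered on $\bd^\perp$ of width at least $\norm{\bd}$. The chords of the level sets of $\varphi$ are centered on $\bd^\perp$, so truncation leaves the minimum in \eqref{eq:chord} unchanged, and $\eta_s'=\eta_s/w$.

\smallskip
\noindent\textbf{Remark 5.} The two obvious additive estimates do not yield \eqref{eq:target}. The triangle inequality gives $\eta_s'\le\eta_s+2(1-w)$. Since $1-w\ge e^{-\alpha^2}$, this is weaker than \eqref{eq:target} for $t\ge3$, large $\alpha$ and small $r/\sigma_n$.

The other estimate, \cite[Lemma~4]{SMA}, asserts that the $t$-th power in \eqref{eq:target} bounds the probability that the truncated observation for $s=r$ falls outside the support for $s=-r$. That probability is
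\[
\Pr[\bn-2r\bc_A\notin K]\ge\Pr[\,|n_t-2rc_t|>m\,].
\]
Take $\sigma_n=\sqrt t$, $r=1/2$ and $\alpha=3$. As $|c_t|=1$, the right side is a positive constant independent of $t$, whereas the asserted bound $(2e^{-2})^t$ tends to zero. Thus that lemma fails for large $t$. The proof above is unaffected, because it never separates the boundary contribution from the rest.

\section{Conclusion and Discussions}\label{sec:conclusion}

A coalition in the analog Shamir scheme observes a single shifted copy of the noise. Its distinguishing advantage is an integral of an increasing function of chord lengths, and convex truncation shortens every chord. The only cost of truncation is therefore the normalizing factor $1/w$.

The proof of Theorem~\ref{thm:main} uses nothing about the Gaussian density except that its level sets are bounded and convex, and nothing about the evaluation points except that they are distinct and nonzero. One direction for further work is to use this freedom to choose the noise and the region $K$ for the best accuracy at a given privacy level. Another is to account for the discreteness of floating-point shares, since privacy here, as in \cite{SMA}, is measured for continuous noise.

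\end{document}
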